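\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ab}{\bar{\mathbf{A}}}
\newcommand{\nn}{\mathfrak{n}}

\title{Minimax inference for compound Poisson graph supOU processes: From the spectrum of the network to the rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
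\maketitle

\begin{abstract}
A graph supOU process mixes Ornstein--Uhlenbeck dynamics over a random network effect and a random momentum effect. This article studies the recovery of their joint law from $N$ equidistant observations on a fixed, known, undirected graph. The autocovariance function does not in general identify this law. For compound Poisson noise with a bounded, light-tailed jump density, we nevertheless estimate it at the Wasserstein rate $N^{-1/(2+\beta)+o(1)}$. We require a square-integrable mixing density of bounded support and a moment condition that allows long memory. The index $\beta$ is the jump intensity times the mean lifetime of a shock in the best pair of eigendirections of the graph. When the ratio of the two effects is constant, we estimate that ratio at the rate $N^{-1/\beta+o(1)}$, for a class of momentum laws that includes the Gamma model. Neither estimator uses knowledge of the model parameters. We prove that the first exponent is minimax over classes defined by a bound on $\beta$, and that the second is minimax when this bound is at most $2$. At an individual model with Gaussian jumps, our lower bounds match in the limit of long sampling intervals.
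\end{abstract}
\emph{MSC classes:} 62M10, 62G05, 62C20, 60G10, 60G55, 60G57.

\section{Introduction}

Network time series models let each component of a multivariate series respond to its own past and to the past of its neighbours, see \cite{Zhu} and \cite{KLNN}. The strengths of the two responses are called the momentum effect and the network effect. In continuous time, they parametrise the drift of the graph Ornstein--Uhlenbeck (OU) process of \cite{CV}. An edge-indexed version is studied by \cite{ChV}.

Superpositions of OU (supOU) processes, due to \cite{BN} and, in several dimensions, to \cite{BNS}, attach a separate random drift to every shock. \cite{MV} combined the two ideas. Their graph supOU process is governed by a mixing measure $\pi$, the joint law of the network effect $\theta_1$ and the momentum effect $\theta_2$, and it can have long memory. Building on \cite{CS}, see also \cite{STW}, they estimate parametric models from first and second moments. In their concrete specifications, $c=\theta_1/\theta_2$ is constant. They prove consistency, and asymptotic normality at rate $\sqrt N$ under short memory.

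This leaves two basic questions. Can $\pi$ be learnt without a parametric form? And how accurately can the network effect be learnt when the memory is unknown and possibly long? For univariate autoregressions, the first question is known as the disaggregation problem. \cite{LOPV} and \cite{CLP} treat it by orthogonal series with of order $\log N$ terms, and \cite{PPS} prove consistency of this approach for infinitely divisible noise. For a shot noise process with a single decay rate, \cite{IMRS} estimate the jump density at a polynomial rate that depends on the ratio of intensity to decay rate. We are not aware of an earlier polynomial rate for the mixing measure of a supOU process observed at a fixed frequency.

This article makes four contributions.
\begin{enumerate}
\item We show that second moments cannot identify a mixing measure whose density is bounded below on some open set. Such a measure is identified by the law of the process if and only if some jumps excite two different eigenspaces of the graph.
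\item For compound Poisson noise, and under the regularity conditions of Section \ref{sec:cp}, we estimate $\pi$ nonparametrically at the rate $N^{-1/(2+\beta)+o(1)}$. The index $\beta$ is explicit in the jump intensity, the mixing measure and the spectrum of the graph. The result holds for every sampling interval, and long memory affects the exponent only through $\beta$.
\item For the same noise and constant $c$, and under the conditions of that section, we estimate $c$ at the rate $N^{-1/\beta+o(1)}$. For $\beta<2$ this is faster than the parametric rate, although the law of $\theta_2$ is unspecified.
\item We prove matching lower bounds. Over models with $\beta\le B$, the minimax exponent for $\pi$ is $1/(2+B)$. The exponent for $c$ is $1/B$ if $B\le2$, and it exceeds $1/2$ only if $B<2$. Locally at a given model with Gaussian jumps, the bounds match as the sampling interval grows. With a nondegenerate Gaussian component in the noise, no polynomial rate for $\pi$ is possible.
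\end{enumerate}

The estimators wait until two eigendirections of the process are almost zero, and then read off the decay of the next shock. Rare, almost noiseless observations are a known source of fast rates for a single autoregressive coefficient, see \cite{DM} and \cite{BDY}. Here infinitely many past shocks are hidden, and they may cancel each other. We use orthogonal polynomials and a small ball inequality of \cite{RV} to show that a run of small observations controls their future contribution. For the lower bounds, we estimate the probability that some linear filter suppresses all background shocks. This step adapts the sample compression argument of \cite{ClS} and \cite{CG}. We combine it with the classical fact that finitely many projections do not determine a function in the plane, see \cite{SSW}.

Section \ref{sec:model} recalls the model and settles identifiability. Section \ref{sec:est} defines the estimators and states the main results, and Section \ref{sec:concl} concludes. The upper and lower bounds are proved in Appendices \ref{app:up} and \ref{app:low}.

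\section{Graph supOU processes}\label{sec:model}

\subsection{Notation}

We fix an undirected graph without loops, with $d$ nodes and at least one edge. Let $\mathbf A$ be its adjacency matrix, let $\mathbf D$ be diagonal with entries $1/\max\{1,\deg(i)\}$, and put $\Ab=\mathbf{AD}$. This matrix is similar to $\mathbf D^{1/2}\mathbf A\mathbf D^{1/2}$. Hence there is a basis $w_1,\dots,w_d$ of $\R^d$ with $\Ab w_j=a_jw_j$ and $a_j\in[-1,1]$. Since $\Ab\ne0$ has trace zero, the $a_j$ are not all equal. A \emph{pair} is a set $J=\{j,j'\}$ with $a_j\neq a_{j'}$.

For $\theta$ in $\Theta=\{\theta\in\R^2:\theta_2>|\theta_1|\}$, set
\[
\mathbf Q(\theta)=-(\theta_2\mathbf I+\theta_1\Ab^\top),\qquad
\lambda_j(\theta)=\theta_2+a_j\theta_1\in(0,2\theta_2),\qquad
\lambda_J=\min_{j\in J}\lambda_j .
\]
Then $w_j^\top e^{\mathbf Q(\theta)t}=e^{-\lambda_j(\theta)t}w_j^\top$. For each pair, $\theta\mapsto(\lambda_j(\theta))_{j\in J}$ is an invertible linear map. We write $W_1$ for the Wasserstein distance of order one on $\R^2$, and $\mathrm{TV}$ for the total variation distance.

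\subsection{Definition and identifiability}

Let $\Lambda$ be an $\R^d$-valued L\'evy basis on $\Theta\times\R$ with generating quadruple $(\gamma,\Sigma,\nu,\pi)$. Thus $(\gamma,\Sigma,\nu)$ is a L\'evy--Khintchine triplet, $\pi$ is a probability measure on $\Theta$, and the control measure is $\pi(d\theta)ds$. We assume that $\int\|x\|^2\nu(dx)<\infty$ and that $\int\lambda_j^{-1}d\pi<\infty$ for all $j$. The graph supOU process is the stationary process
\[
X_t=\int_\Theta\int_{-\infty}^te^{\mathbf Q(\theta)(t-s)}\Lambda(d\theta,ds),
\]
see \citet[Theorem 3.1]{BNS} and \cite{MV}. If $\mu_L$ and $\boldsymbol\sigma_L^2$ are the mean and covariance of the triplet, then, for $t\ge0$,
\begin{equation}\label{eq:mom}
\E(w_j^\top X_0)=w_j^\top\mu_L\int\frac{d\pi}{\lambda_j},\qquad
\mathrm{cov}(w_j^\top X_t,w_l^\top X_0)=w_j^\top\boldsymbol\sigma_L^2w_l\int\frac{e^{-\lambda_jt}}{\lambda_j+\lambda_l}\,d\pi .
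\end{equation}

The operator $\partial_j=\partial/\partial\theta_1-a_j\,\partial/\partial\theta_2$ differentiates along the level lines of $\lambda_j$. For a nonzero $\psi\in C_c^\infty(\R^2)$ and $r\ge1$, the function
\begin{equation}\label{eq:g}
g=\partial_1^r\cdots\partial_d^r\psi
\end{equation}
is nonzero, as its Fourier transform shows. Integration by parts along the level lines gives
\begin{equation}\label{eq:ghost}
\int g(\theta)P(\theta)f(\lambda_j(\theta))\,d\theta=0
\end{equation}
for every $j$, every continuous $f$ and every polynomial $P$ of degree less than $r$.

\begin{proposition}\label{prop:id}
Let $\mathcal E$ be the union of the eigenspaces of $\Ab^\top$.
\begin{enumerate}
\item[(i)] Suppose that $\pi$ has a density bounded away from zero on a nonempty open set. Then some $\pi'\ne\pi$ gives, with the same triplet, the same mean and the same autocovariances at all lags. If $\nu(\mathcal E^c)=0$, the two processes have the same law.
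\item[(ii)] If $\nu(\mathcal E^c)>0$, the law of $(X_0,X_\Delta)$ determines $\pi$, for any $\Delta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:id}]
(i) Put $P_*=\prod_{j,l}(\lambda_j+\lambda_l)$. Take $r>d^2$ and $\psi$ supported in the open set. For small $\eta>0$, $\pi'=\pi+\eta P_*g\,d\theta$ is a probability measure. By \eqref{eq:ghost}, the integrals in \eqref{eq:mom} and the law of each $\lambda_j$ are unchanged. Now write the L\'evy exponent as
\[
iu^\top\mu_L-\tfrac12u^\top\Sigma u+\int(e^{iu^\top x}-1-iu^\top x)\,\nu(dx).
\]
The first two terms enter the finite-dimensional laws of $X$ only through the integrals in \eqref{eq:mom}. If $x\in\mathcal E$, then $e^{\mathbf Q(\theta)t}x=e^{-\lambda_j(\theta)t}x$ for some $j$. So if $\nu(\mathcal E^c)=0$, the third term enters only through the laws of the $\lambda_j$.

(ii) There are a pair $\{j,l\}$ and $\eta>0$ for which
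\[
I=\int\log_+(|w_j^\top x|/\eta)\,\mathbf 1_{\{w_l^\top x\ne0\}}\,\nu(dx)\in(0,\infty).
\]
Restrict the L\'evy measure of $(w_j^\top X_0,w_l^\top X_0,w_j^\top X_\Delta,w_l^\top X_\Delta)$ to $\{|y_1|>\eta,\ y_2\neq0\}$. Only jumps before time $0$ contribute. For these, $(y_3/y_1,y_4/y_2)=(e^{-\lambda_j\Delta},e^{-\lambda_l\Delta})$, which determines $\theta$. The resulting image measure on $\Theta$ is $I\lambda_j^{-1}d\pi$. Multiplying by $\lambda_j$ and normalising recovers $\pi$.
\end{proof}

\subsection{Compound Poisson models and the index $\beta$}\label{sec:cp}

From now on, unless stated otherwise, the basis is compound Poisson with intensity $\varrho$ and jump law $F$. That is,
\begin{equation}\label{eq:shot}
X_t=\sum_{\tau_i\le t}e^{\mathbf Q(\theta^{(i)})(t-\tau_i)}U_i ,
\end{equation}
where the \emph{shocks} $(\tau_i,\theta^{(i)},U_i)$ form a Poisson process with intensity $\varrho\,d\tau\,\pi(d\theta)F(dx)$. We call $\theta^{(i)}$ the mark of the shock. All of $\varrho$, $\pi$ and $F$ are unknown.

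\begin{assumption}\label{as:1}
For a constant $K\geq1$, we have $1/K\le\varrho\le K$, and $F$ has a density bounded by $Ke^{-\|x\|/K}$. For every $j$ and every interval $I$,
\[
\int\big(\lambda_j^{-1-1/K}+e^{\theta_2/K}\big)\,d\pi\le K,\qquad \pi(\lambda_j\in I)\le K|I|^{1/2}.
\]
\end{assumption}

\begin{definition}
Among the models $(\varrho,\pi,F)$ satisfying Assumption \ref{as:1}, let $\mathcal P_K$ consist of those for which $\pi(\theta_2\le K)=1$ and $\pi$ has a Lebesgue density with $L^2$-norm at most $K$. Let $\mathcal R_K$ consist of those for which $\theta_1=c\,\theta_2$ almost surely, for a constant $c\in(-1,1)$. For any model, set
\[
\beta_J=\varrho\int_\Theta\frac{\pi(d\theta)}{\lambda_J(\theta)},\qquad \beta=\min_{\text{pairs }J}\beta_J .
\]
\end{definition}

\begin{example}\label{ex}
Let $F=\mathrm N(0,\mathbf I)$. The Gamma model of \cite{MV} has $\theta_1=c\theta_2$ and $\theta_2\sim\Gamma(\alpha,1)$ with $\alpha>1$. It belongs to $\mathcal R_K$ for large $K$, and
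\[
\beta=\frac{\varrho}{(\alpha-1)(1+ca^\circ)} .
\]
Here $a^\circ$ is the second largest of the distinct eigenvalues of $\Ab$ if $c\ge0$, and the second smallest if $c<0$. If we condition $\theta_2$ to be at most $1$ and let $\theta_1/\theta_2$ be independent and uniform on $[-\frac12,\frac12]$, we obtain a model in $\mathcal P_K$ for large $K$. Both models have long memory when $\alpha\in(1,2)$.
\end{example}

\section{Estimation for the graph supOU process}\label{sec:est}

We observe $X_\Delta,\dots,X_{N\Delta}$ for a fixed $\Delta>0$. We call $Y_t^j=w_j^\top X_{t\Delta}$ the $j$th \emph{mode}.

\subsection{An estimation procedure based on isolated shocks}

For an integer $T\ge1$, put
\[
h=e^{-T},\qquad k=\lceil\sqrt T\,\rceil,\qquad \delta=h\exp(T^{3/4}).
\]
Given a pair $J$ and a level $T$, call $t$ \emph{quiet} if $|Y_l^j|\le h$ for $j\in J$ and $t-2k<l\le t$. The procedure uses only multiples of $3$ in $[2k,N-3]$. Let $n_{J,T}$ be the number of these that are quiet.

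Such a quiet time is \emph{accepted} if, for both $j\in J$, we have $|Y_{t+1}^j|>\delta$ and there is $z\in[0,1]$ with
\[
|Y^j_{t+2}-zY^j_{t+1}|\le2\delta,\qquad |Y^j_{t+3}-zY^j_{t+2}|\le2\delta .
\]
Let $\hat z_j$ be the smallest such $z$. Define $\hat\theta(t)\in\R^2$ by the two linear equations
\[
\lambda_j(\hat\theta(t))=-\Delta^{-1}\log\max(\hat z_j,h),\qquad j\in J .
\]
The two estimators differ in their choice of level.
\begin{itemize}
\item Take the largest $T$ at which some pair has $n_{J,T}\ge e^{2T}$. Let $\hat\pi_N$ be the empirical measure of the $\hat\theta(t)$ over the accepted times of that pair.
\item Take the largest $T$ at which some pair has an accepted time $t$. Let $\hat c_N=\hat\theta_1(t)/\hat\theta_2(t)$.
\end{itemize}
Ties are broken by a fixed rule, and an estimator that is undefined takes an arbitrary fixed value. Only the data, the graph and $\Delta$ are used.

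\subsection{Rates of convergence: Main results}

\begin{theorem}[Mixing measure]\label{th:pi}
For all $\Delta>0$, $K\ge1$ and $\eps>0$, as $N\to\infty$,
\[
\sup_{\mathcal P_K}\ \PP\Big(W_1(\hat\pi_N,\pi)>N^{-\frac1{2+\beta}+\eps}\Big)\longrightarrow0 .
\]
\end{theorem}

\begin{theorem}[Network effect]\label{th:c}
For all $\Delta>0$, $K\ge1$ and $\eps>0$, as $N\to\infty$,
\[
\sup_{\mathcal R_K}\ \PP\Big(|\hat c_N-c|>N^{-\frac1\beta+\eps}\Big)\longrightarrow0 .
\]
\end{theorem}

The lower bounds hold even when $\varrho$ and $F$ are known. The infima below are over all estimators.

\begin{theorem}[Local lower bounds]\label{th:low}
Fix $\eps>0$ and a model $(\varrho,\pi_0,F)$ with $F=\mathrm N(0,\mathbf I)$ and index $\beta_0$.
\begin{enumerate}
\item[(i)] Suppose that the model lies in $\mathcal P_K$ and that the density of $\pi_0$ is bounded away from zero on a nonempty open set. There is $\Delta_0$ such that, for each $\Delta\ge\Delta_0$,
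\[
\liminf_{N\to\infty}\ \inf_{\tilde\pi}\ \sup_\pi\ \PP_\pi\Big(W_1(\tilde\pi,\pi)>N^{-\frac1{2+\beta_0}-\eps}\Big)\ge\frac13 .
\]
The supremum is over all $\pi$ with $\pi_0/2\le\pi\le2\pi_0$ and index $\beta_0$.
\item[(ii)] Suppose that the model lies in $\mathcal R_K$ and that $\theta_2$ has a density. There is $\Delta_0$ such that, for each $\Delta\ge\Delta_0$,
\[
\liminf_{N\to\infty}\ \inf_{\tilde c}\ \sup_\pi\ \PP_\pi\Big(|\tilde c-c|>N^{-\frac1{\min(\beta_0,2)}-\eps}\Big)\ge\frac12 .
\]
The supremum is over the images of $\pi_0$ under linear maps within distance $N^{-1/2}$ of the identity.
\item[(iii)] Let $\pi_0$ be as in (i), but let the L\'evy basis also have a Gaussian part with positive definite $\Sigma$. Then, for every $\Delta>0$,
\[
\liminf_{N\to\infty}\ \inf_{\tilde\pi}\ \sup_{\pi_0/2\le\pi\le2\pi_0}\PP_\pi\big(W_1(\tilde\pi,\pi)>N^{-\eps}\big)\ge\frac13 .
\]
\end{enumerate}
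\end{theorem}

Now fix $\Delta>0$ and $B>0$. Let $r_\pi(B)$ be the supremum of all $r$ for which some sequence of estimators satisfies
\[
\sup_{\mathcal P_K\cap\{\beta\le B\}}\PP\big(W_1(\tilde\pi_N,\pi)>N^{-r}\big)\longrightarrow0\qquad\text{for every }K .
\]
Define $r_c(B)$ in the same way, with $\mathcal R_K$ and the loss $|\tilde c_N-c|$.

\begin{corollary}[Minimax exponents]\label{cor}
For every $\Delta>0$,
\[
r_\pi(B)=\frac1{2+B}\quad(B>0),\qquad r_c(B)=\frac1B\quad(B\le2),\qquad r_c(B)\le\frac12\quad(B\ge2).
\]
In particular, $r_c(B)>1/2$ if and only if $B<2$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorems \ref{th:pi} and \ref{th:c} give $r_\pi(B)\ge1/(2+B)$ and $r_c(B)\ge1/B$. Conversely, take the models of Example \ref{ex}, with $\varrho$ chosen so that $\beta_0$ is slightly below $B$. For $v>0$, the process $(X_{vt})$ has the form \eqref{eq:shot} with intensity $v\varrho$ and marks $v\theta^{(i)}$. This time change preserves $\beta$ and $c$, and it multiplies Wasserstein distances by $v$. With $v=\Delta_0/\Delta$, it transfers Theorem \ref{th:low}(i) and (ii) to the sampling interval $\Delta$. For large $N$, the rescaled alternatives have $\beta\le B$ and lie in $\mathcal P_K$ or $\mathcal R_K$, with $K$ independent of $N$. Let $\eps\downarrow0$ and $\beta_0\uparrow B$.
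\end{proof}

\begin{remark}[Scope of the optimality]
Corollary \ref{cor} gives the best exponents that are valid for all $K$. We do not determine the exponent for a single $K$, or locally at a single model with a fixed $\Delta$, since $\Delta_0$ in Theorem \ref{th:low} depends on $\eps$. The graph is fixed throughout. The estimators rely on rare events, and we make no claim about moderate sample sizes. In particular, the simulation design of \cite{MV} has $\beta>5$ and lies outside the range $\beta<2$.
\end{remark}

\section{Conclusion and outlook}\label{sec:concl}

Jumps carry information about a graph supOU process that its autocovariances do not contain. In the compound Poisson classes considered here, they give polynomial rates for the whole mixing measure and, when $\beta<2$, a rate faster than $\sqrt N$ for the network effect. A single spectral index governs both rates, under short and long memory alike.

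It remains open to find the local exponent at a fixed sampling interval, and to treat infinite activity noise, directed graphs and growing networks.

\appendix

\section{Proofs of the upper bounds}\label{app:up}

Assumption \ref{as:1} is in force. The constant $C$ may change from line to line. It depends only on $K$, $\Delta$, the graph and fixed auxiliary parameters, and $1/C\le\beta_J\le C$. Terms $o(1)$ tend to zero as $T\to\infty$, uniformly over the models. We write $\kappa$ for a positive constant that can be taken equal to $1$ on $\mathcal P_K$. Put $z_j=e^{-\lambda_j\Delta}$. By \emph{interval $t$} we mean $((t-1)\Delta,t\Delta]$. For the Mecke and Campbell formulae, we refer to \cite{LP}.

For $l=1,2,3$, write $Y^j_{t+l}=R^j_l+Z^j_l$, where $R_l^j$ is the contribution of the shocks up to time $t\Delta$. A quiet time is \emph{spoilt} if $|R_l^j|>\delta$ for some $j\in J$ and $l\le3$.

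\subsection{Quiet times}

\begin{lemma}\label{lem:quiet}
Let $J$ be a pair.
\begin{enumerate}
\item[(a)] The probability that both modes in $J$ are at most $h$ in modulus at $k$ given consecutive times is at most $h^{\beta_J-o(1)}$.
\item[(b)] A given time is quiet and spoilt with probability at most $h^{\beta_J+\kappa-o(1)}$.
\item[(c)] If $T\asymp\log N$ and $Nh^{\beta_J}\ge N^\eps$ for a fixed $\eps>0$, then $n_{J,T}\ge Nh^{\beta_J+o(1)}$ with probability tending to one.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:quiet}]
We begin with two bounds on cancellation. The variable $w_j^\top U_i$ has a bounded density. So, by the Mecke formula and conditionally on all earlier shocks,
\begin{equation}\label{eq:one}
\PP(\text{interval $t$ contains a shock},\ |Y_t^j|\le h)\le\varrho\Delta\int\min(1,Che^{2\Delta\theta_2})\,d\pi\le Ch^\kappa .
\end{equation}

For the second bound, fix $j$ and $s\in\Z$. For $\tau_i\le s\Delta$, put $b_i=e^{-\lambda_j(\theta^{(i)})(s\Delta-\tau_i)}$ and $\zeta_i=z_j(\theta^{(i)})$. For a polynomial $P$, put
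\[
\mathcal L(P)=\sum_{\tau_i\le s\Delta}b_iP(\zeta_i)\,w_j^\top U_i .
\]
Thus $\mathcal L(z^l)$ is the contribution of these shocks to $Y^j_{s+l}$. Condition on their times and marks. The measure $\sum_ib_i^2\delta_{\zeta_i}$ on $[0,1]$ is finite and has infinite support. Let $P_l$ be its monic orthogonal polynomials, and let $\sigma_l$ be their norms.

The zeros of $P_l$ lie in $[0,1]$. Hence $|P_l|\le1$ on $[0,1]$, and the moduli of its coefficients sum to at most $2^l$. Also $\sigma_{l+1}\le\|zP_l\|\le\sigma_l$, because $P_{l+1}$ has least norm among monic polynomials of its degree.

The variables $\mathcal L(P_l)/\sigma_l$ are orthonormal linear combinations of the $w_j^\top U_i$. By \citet[Theorem 1.1]{RV}, if a random vector has independent coordinates with densities bounded by $C$, then each of its $m$-dimensional orthogonal projections has density bounded by $(C'C)^m$, where $C'$ is absolute. This extends to our series: condition on all but the first $n$ terms, and note that the Gram matrix of the truncated coefficient vectors tends to the identity. If $|\mathcal L(z^l)|\le h$ for all $l<m$, then $|\mathcal L(P_l)|\le2^mh$ for all $l<m$. Therefore
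\begin{equation}\label{eq:ball}
\PP\big(|\mathcal L(z^l)|\le h\text{ for }0\le l<m\ \big|\ \text{times and marks}\big)\le(C2^mh/\sigma_m)^m,
\end{equation}
with $C$ independent of $m$.

(a) Fix a small $\eps>0$ and an integer $m$ with $m\min(\kappa,\eps)\ge\beta_J$ for all models. For large $T$ we have $k\ge m^2$, and we use only the first $m^2$ of the given times. By repeated use of \eqref{eq:one}, the case in which at least $m$ of the corresponding intervals contain shocks contributes at most $Ch^{\kappa m}$. Otherwise, some $m$ consecutive intervals $s,\dots,s+m-1$ are free of shocks. There are boundedly many choices of $s$. By \eqref{eq:ball}, up to probability $Ch^{\eps m}$, we then have $\sigma_m\le h^{1-\eps}$ in both modes.

In that case, every shock with $b_i\ge h^{1-2\eps}$ has $|P_m(\zeta_i)|\le h^\eps$. So $\zeta_i$ is within $h^{\eps/m}$ of a zero of $P_m$. Divide $[0,1]$ into cells of a fixed length $\eta$. For large $T$, there are sets $E_j$, each a union of at most $2m$ cells, such that no shock lies in
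\[
\big\{(\tau,\theta):\ z_j(\theta)\notin E_j\text{ for both }j\in J,\quad 0\le\lambda_J(\theta)(s\Delta-\tau)\le(1-2\eps)T\big\}.
\]
By Assumption \ref{as:1}, $\pi(z_j\in E_j)\to0$ uniformly as $\eta\to0$, and $1/\lambda_J$ is uniformly integrable. For small $\eta$, the displayed set therefore has intensity at least $(1-2\eps)(\beta_J-\eps)T$. The number of choices of the $E_j$ does not depend on $T$. A union bound proves (a), since $\eps$ is arbitrary.

(b) Suppose first that an interval $l\in(t-k,t]$ contains a shock. The $k$ observations preceding $l$ belong to the quiet window. By (a) and \eqref{eq:one}, this case has probability at most $Ckh^{\beta_J+\kappa-o(1)}$.

Otherwise, take $s=t-k+1$ and fix $j\in J$. Then $|\mathcal L(z^l)|\le h$ for $l<k$, and $R_l^j=\mathcal L(z^{k-1+l})$. Put $\eta=h\exp(T^{2/3})$. By \eqref{eq:ball}, the case $\sigma_k>\eta$ contributes at most $(C2^k\exp(-T^{2/3}))^k$, which is eventually smaller than any power of $h$. If $\sigma_k\le\eta$, then $b_i|P_k(\zeta_i)|\le\min(\eta,b_i)$. Hence, for all $l\ge0$,
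\[
|\mathcal L(z^lP_k)|\le\eta S,\qquad S=\sum_i\min(1,b_i/\eta)\,|w_j^\top U_i| .
\]
Campbell's formula gives
\[
\log\E e^{S/C}\le C\int\!\!\int_0^\infty\min(1,e^{-\lambda_ju}/\eta)\,du\,d\pi\le CT .
\]
So $S\le T^2$, except with probability smaller than any power of $h$. Since $z^lP_k$ is monic, we can solve successively for $\mathcal L(z^k)$, $\mathcal L(z^{k+1})$ and $\mathcal L(z^{k+2})$. Each has modulus at most $8^{k+1}\eta T^2$, which is less than $\delta$ for large $T$.

(c) Put $\ell(\theta)=2k\Delta+(T+\sqrt T)/\lambda_J(\theta)$. Let $V_t$ be the event that no shock satisfies $0\le t\Delta-\tau\le\ell(\theta)$. Its probability is $p=h^{\beta_J+o(1)}$. The older shocks are independent of $V_t$. Throughout the window of $t$, their contribution to both modes is bounded by a single variable with mean at most $Che^{-\sqrt T}$. So the expected number of times at which $V_t$ occurs but $t$ is not quiet is $o(Np)$.

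For $u\ge1$, the moment condition in Assumption \ref{as:1} gives
\[
\PP(V_t\cap V_{t+u})=p^2\exp\Big(\varrho\int(\ell-u\Delta)_+\,d\pi\Big)\le p^2\exp(CT^2u^{-1/K}).
\]
Use this bound for $u>T^{3K}$, and the bound $p$ otherwise. The number of occurrences of $V_t$ among the times used by the procedure has mean of order $Np$. Its variance divided by its squared mean is at most $CT^{3K}/(Np)+o(1)$, which tends to zero. The Chebyshev and Markov inequalities prove (c).
\end{proof}

\subsection{Isolated shocks}

The \emph{block} of $t$ consists of the shocks in $(t\Delta,(t+3)\Delta]$. It is \emph{single} if it has exactly one shock and this shock lies in its first interval. This has probability $q=\varrho\Delta e^{-3\varrho\Delta}$, and the mark then has law $\pi$. A block is \emph{deceptive} if it has at least two shocks, one of them in its first interval, and for both $j\in J$ there is $z\in[0,1]$ with
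\[
|Z_2^j-zZ_1^j|\le4\delta,\qquad|Z_3^j-zZ_2^j|\le4\delta .
\]
At an accepted time that is not spoilt, $Z_1^j\neq0$, and so the block is single or deceptive.

For a single block with mark $\theta$ and jump $U$, put
\[
\chi=\delta e^{4\Delta\theta_2}\Big(1+\sum_{j\in J}\frac2{|w_j^\top U|}\Big).
\]
Suppose that $t$ is quiet and not spoilt, and that its block is single with $\chi<1$. Then $|Z_1^j|>2\delta$ and $z_j(\theta)\ge h$. The value $z=z_j(\theta)$ passes the acceptance test, and $|\hat z_j-z_j(\theta)|\le8\delta/|Z_1^j|$. For $x,y\in[h,1]$ we have $|\log x-\log y|\le2T|x-y|/y$. Consequently,
\begin{equation}\label{eq:err}
t\text{ is accepted and }\ \|\hat\theta(t)-\theta\|\le CT\chi .
\end{equation}

\begin{lemma}\label{lem:dec}
A block is deceptive with probability at most $h^{\kappa-o(1)}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
Put $H_j=Z_1^jZ_3^j-(Z_2^j)^2$. In a deceptive block, $|H_j|\le4\delta(|Z_1^j|+|Z_2^j|)$. The $Z_l^j$ have exponential tails. Up to probability $Ce^{-T^2/C}$, we may therefore assume that $|H_j|\le\delta T^2$ for both $j\in J$.

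By the Mecke formula, it suffices to bound the probability of these two inequalities after two independent shocks have been added to the block, the first of them in the first interval. Condition on their times, on their marks $\theta,\theta'$ and on all other shocks. Let $x_j,x_j'$ be their contributions to mode $j$ at the first observation after their respective arrivals. The joint density of these four variables is at most
\[
Ce^{4\Delta(\theta_2+\theta_2')}\prod_{j\in J}e^{-(|x_j|+|x_j'|)/C}.
\]

Now $H_j$ is a quadratic polynomial in $(x_j,x_j')$. Put $v_j=|z_j(\theta)-z_j(\theta')|\le1$. If the second shock lies in the first interval, the coefficient of $x_jx_j'$ is $v_j^2$. If it lies in the second, the coefficient of $(x_j')^2$ is $-1$. If it lies in the third, the coefficient of $x_jx_j'$ is $1$. In each case, along one of the directions $(1,0)$, $(0,1)$, $(1,1)$, the leading coefficient of $H_j$ has modulus at least $v_j^2/3$. On every line in that direction, the set $\{|H_j|\le\delta T^2\}$ has length at most $CT\sqrt\delta/v_j$. The conditional probability is thus at most
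\begin{equation}\label{eq:dec}
Ce^{4\Delta(\theta_2+\theta_2')}\prod_{j\in J}\min\big(1,T\sqrt\delta/v_j\big).
\end{equation}

On $\mathcal P_K$, the exponential factor is bounded and $v_j\ge|\lambda_j(\theta-\theta')|/C$. The vector $(\lambda_j(\theta-\theta'))_{j\in J}$ has bounded support and, by the Cauchy--Schwarz inequality, a bounded density. So the mean of \eqref{eq:dec} is at most $C\delta T^4=h^{1-o(1)}$.

In general, fix a small $\eta>0$. Outside a set of $\pi\otimes\pi$-measure $C(h^{\eta/K}+h^{1/8})$, we have $\theta_2,\theta_2'\le\eta T$ and $|\lambda_j(\theta-\theta')|\ge h^{1/4}$. There, \eqref{eq:dec} is at most $h^{1/4-10\Delta\eta-o(1)}$.
\end{proof}

Whether $t$ is quiet depends only on the shocks up to time $t\Delta$, and the blocks of distinct multiples of $3$ are disjoint. Fix $(J,T)$. By optional skipping, the blocks at the successive quiet times, continued by independent copies after the last one, form an i.i.d.\ sequence with the law of an unconditioned block. We call it the \emph{block sequence}.

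\subsection{Convergence of the estimators}

\begin{proof}[Proof of Theorem \ref{th:pi}]
Let $\eps$ be small, and put $T_0=\lfloor(1-\eps)\log N/(2+\beta)\rfloor$. Apply Lemma \ref{lem:quiet}(c) at level $T_0$ to a pair with $\beta_J=\beta$. It shows that the selected level lies in $[T_0,\log N]$ with probability tending to one.

Fix any pair and any level in this range. Give each block a penalty: $1$ if it is deceptive, $\min(1,\chi)$ if it is single, and $0$ otherwise. On $\mathcal P_K$ we have $\E\min(1,\chi)\le C\delta T$. By Lemma \ref{lem:dec}, the mean penalty is therefore at most $h^{1-o(1)}$. The following three statements hold outside an event of probability at most $CN^{-1/C}$.
\begin{enumerate}
\item The number of spoilt times is at most $Nh^{\beta+1-\eps}\le CN^\eps h^{1-\eps}h^{-2}$. This follows from Lemma \ref{lem:quiet}(b), Markov's inequality and $T\ge T_0$.
\item For every $n$, the first $n$ terms of the block sequence have total penalty at most $nh^{1-\eps}$. This follows from the maximal inequality for averages of nonnegative i.i.d.\ variables.
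\item For every $n\ge h^{-2}$, at least $qn/2$ of the first $n$ blocks are single, and the empirical law of their marks is within $Ch^{1-\eps}$ of $\pi$ in $W_1$. Indeed, for $m$ i.i.d.\ points in a bounded subset of the plane, the expected distance is at most $Cm^{-1/2}\log(1+m)$ \citep[Theorem 1]{FG}. The Hoeffding and bounded difference inequalities, with a union bound over the sample size, give the claim.
\end{enumerate}
There are $O(\log N)$ choices of $(J,T)$. So, with probability tending to one, the statements hold for the selected pair and level, for which $n=n_{J,T}\ge h^{-2}$.

Compare the set of accepted times with the set of quiet times that have a single block. Both contain all unspoilt quiet times with a single block and $\chi<1$, and \eqref{eq:err} applies to these. Every other member of either set is spoilt or has penalty one. There are at most $CnN^\eps h^{1-\eps}$ such members. All marks and all $\hat\theta(t)$ lie in a ball of radius $CT$. It follows that
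\[
W_1(\hat\pi_N,\pi)\le CTN^\eps h^{1-\eps}\le C(\log N)\,N^{\eps-(1-\eps)^2/(2+\beta)} .
\]
Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:c}]
Let $\eps$ be small. Call a quiet time \emph{faulty} if it is spoilt, if its block is deceptive, or if its block is single with $\chi>h^{1-\eps}\min(1,\theta_2)$. By Assumption \ref{as:1}, $\chi/(\delta\min(1,\theta_2))$ has a bounded moment of some positive order. A block is independent of the past. Lemmas \ref{lem:quiet} and \ref{lem:dec} therefore give $\eta>0$ such that, for large $T$, a given time is quiet and faulty with probability at most $h^{\beta+\eta}$.

Put $T_0=\lfloor(1-\eps')\log N/\beta\rfloor$ with $0<\eps'\le\eps$. The expected number of faulty times, over all pairs and all levels $T\ge T_0$, is at most $CNe^{-(\beta+\eta)T_0}$. This tends to zero if $\eps'$ is small enough.

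By Lemma \ref{lem:quiet}(c), with probability tending to one, a pair with $\beta_J=\beta$ has at least $N^{\eps'/2}$ quiet times at level $T_0$, and one of their blocks is single. In the absence of faulty times, that time is accepted. Hence the selected level satisfies $T\ge T_0$, and the selected time has a single block. By \eqref{eq:err}, its mark satisfies $\|\hat\theta(t)-\theta\|\le CTh^{1-\eps}\theta_2$. Since $\theta_1=c\theta_2$, we obtain $|\hat c_N-c|\le CT_0e^{-(1-\eps)T_0}$ for large $N$. As $\eps$ is arbitrary, this proves the theorem.
\end{proof}

\section{Proofs of the lower bounds}\label{app:low}

In this appendix, constants may depend on the model, on $\eps$ and, unless stated otherwise, on $\Delta$. They do not depend on $N$.

\subsection{Linear filters and background shocks}

Let $\nn$ be a nonzero finite measure with compact support in $\Theta$, under which each $\lambda_j$ has a bounded density. Let $\lambda_->0$ be a lower bound for all $\lambda_j$ on its support. Let $\Pi$ be a Poisson process with intensity $d\tau\,\nn(d\theta)$. For $p=(\tau,\theta)$, define the sequence
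\[
\varphi_j(p)=\big(e^{-\lambda_j(\theta)(t\Delta-\tau)}\mathbf 1_{\{\tau\le t\Delta\}}\big)_{t\in\Z}.
\]
Call a finitely supported sequence $u$ \emph{admissible} at $s\in\R$, for mode $j$, if $|\langle u,\varphi_j(p)\rangle|\le1+|\tau-s|$ for all $p\in\Pi$. Put
\[
M_j(s)=\sup\big\{|u_t|\,e^{-\lambda_-|t\Delta-s|/2}:\ t\in\Z,\ u\text{ admissible at }s\big\}.
\]
Thus $M_j(s)$ is large when some filter has a large coefficient near time $s$ but hardly responds to any point of $\Pi$.

\begin{lemma}\label{lem:M}
Let $j,j'$ be indices, possibly equal, and let $b=\int d\nn/\min(\lambda_j,\lambda_{j'})$. For every $\eps\in(0,b)$ there is $\Delta_0$ such that, for each $\Delta\ge\Delta_0$,
\[
\sup_{s}\ \PP\big(M_j(s)>x,\ M_{j'}(s)>x\big)\le Cx^{-b+\eps},\qquad x\ge1 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:M}]
We may take $x=e^T$ with $T\ge1$. Assume that $\Delta\ge1$ and that $\xi=\lambda_-\Delta/2\ge1$. In this proof, $C$ does not depend on $\Delta$, while $C_\Delta$ may.

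\emph{Step 1: Localisation.} Suppose that $M_j(s)>e^T$. Take an admissible $u$ for which the maximum of $|u_t|e^{-\lambda_-|t\Delta-s|/2}$ exceeds $e^T$, and let it be attained at $t_0$. After multiplying $u$ by a number of modulus less than one, we have
\[
u_{t_0}=e^S,\qquad |u_t|\le e^{S+\xi|t-t_0|},\qquad\text{where } S=T+\lambda_-|t_0\Delta-s|/2 .
\]
Let $L=\lceil S/\xi\rceil$, let $v$ be the restriction of $u$ to $[t_0-L,t_0+L]$, and let $I=[t_0\Delta-S/\lambda_-,\,t_0\Delta]$. For $\tau\in I$, the coordinates below $t_0-L$ do not contribute to $\langle u,\varphi_j(p)\rangle$. Those above $t_0+L$ contribute at most $\sum_{l>L}e^{S-\xi l}\le1$. Also $|\tau-s|\le3S/\lambda_-$.

Put $C_0=2+3/\lambda_-$. Say that $p$ \emph{violates} $v$ if $\tau\in I$ and $|\langle v,\varphi_j(p)\rangle|>C_0S$. Call any sequence supported on $[t_0-L,t_0+L]$ with $v_{t_0}=e^S$ a \emph{candidate}. We have shown that, for some $t_0$, there is a candidate that no point of $\Pi$ violates.

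\emph{Step 2: Every candidate has a large violation set.} Fix a candidate $v$ and $\tau\in I$. Put $l=\lceil\tau/\Delta\rceil$, $\lambda=\lambda_j(\theta)$ and $z=e^{-\lambda\Delta}$. Then
\[
\langle v,\varphi_j(p)\rangle=e^{-\lambda(l\Delta-\tau)}P(z),\qquad P(z)=\sum_{i\ge0}v_{l+i}z^i .
\]
The polynomial $P$ has degree at most $2L\le4S$, and its coefficient of $z^{t_0-l}$ is $e^S$. By Cauchy's estimate,
\[
e^Sz^{t_0-l}\le\max_{|\zeta|=z}|P(\zeta)|\le|P(z)|\prod_\omega\frac{z+|\omega|}{\big|z-|\omega|\big|},
\]
where $\omega$ runs over the nonzero roots of $P$. Writing $|\omega|=e^{-\lambda_\omega\Delta}$, we obtain
\[
\log|\langle v,\varphi_j(p)\rangle|\ge S-\lambda(t_0\Delta-\tau)-E(\lambda),\qquad
E(\lambda)=\sum_\omega\log\coth\frac{\Delta|\lambda-\lambda_\omega|}2 .
\]
Now $\int_\R E(\lambda)\,d\lambda\le CS/\Delta$. So, for each $\tau\in I$, the set where $E>S\Delta^{-1/2}$ has $\nn$-measure at most $C\Delta^{-1/2}$. Outside that set, $p$ violates $v$ as soon as $\lambda(t_0\Delta-\tau)<S-S\Delta^{-1/2}-\log(C_0S)$. Hence the violation set contains
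\[
\mathcal T=\{(\tau,\theta):0\le\lambda_j(\theta)(t_0\Delta-\tau)\le S\},
\]
up to a set of intensity at most $CS\Delta^{-1/2}+C_\Delta$.

\emph{Step 3: Compression.} Fix $t_0$ and $t_0'$, and mark the objects belonging to $(j',t_0')$ with primes. Suppose that unviolated candidates exist for both modes. Let $v$ and $v'$ be those of least Euclidean norm. The problem defining $v$ has $2L$ free variables and finitely many linear constraints. By the Karush--Kuhn--Tucker conditions and Carath\'eodory's theorem for cones, $v$ is also the least norm solution under at most $2L$ of these constraints. The same holds for $v'$.

So there is a set of at most $D=2L+2L'$ points of $\Pi$, with times in $I\cup I'$, whose two least norm candidates are violated by no other point of $\Pi$. These candidates are deterministic functions of that set. The strip over $I\cup I'$ has intensity $m\le C(S+S')$, while $\mathcal T\cup\mathcal T'$ has intensity at least
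\[
\mathcal I=\int\max\Big(\frac S{\lambda_j},\frac{S'}{\lambda_{j'}}\Big)d\nn\ \ge\ \max\Big(bT,\frac{S+S'}C\Big).
\]
By the multivariate Mecke formula and Step 2, the event under consideration has probability at most
\[
\sum_{i\le D}\frac{m^i}{i!}\,\exp\big(-\mathcal I+C(S+S')\Delta^{-1/2}+C_\Delta\big).
\]
We have $\sum_{i\le D}m^i/i!\le\Delta^De^{m/\Delta}$ and $D\le C(S+S')/\Delta+4$. The probability is therefore at most $C_\Delta\exp(-(1-C\Delta^{-1/2})\mathcal I)$. Once $C\Delta^{-1/2}\le\eps/(2b)$, this is at most
\[
C_\Delta\exp\big(-(b-\eps)T-\eps(S+S')/C\big).
\]
Summing over $t_0$ and $t_0'$ proves the lemma.
\end{proof}

Assume from now on that $\Delta$ is large enough for the lemma to apply to all $j,j'$. In particular, each $M_j(s)$ is almost surely finite. Restrict the sequences to $1\le t\le N$ and put $G_j=\sum_{p\in\Pi}\varphi_j(p)\varphi_j(p)^\top$. We claim that $G_j$ is invertible and that, for $y\in\R^N$,
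\begin{align}
\|G_j^{-1/2}y\|^2&\le C\sum_tM_j(t\Delta)^2y_t^2,\label{eq:G1}\\
\|G_j^{-1/2}y\|&\le M_j(s)\sum_t|y_t|\,e^{\lambda_-|t\Delta-s|/2}.\label{eq:G2}
\end{align}
Indeed, by homogeneity, every $u\in\R^N$ satisfies
\[
\frac{u_t^2}{M_j(t\Delta)^2}\le\sum_{p\in\Pi}\frac{\langle u,\varphi_j(p)\rangle^2}{(1+|\tau-t\Delta|)^2}.
\]
Summing over $t$ gives $\mathrm{diag}(M_j(t\Delta)^{-2})\preceq CG_j$, and hence \eqref{eq:G1}. For \eqref{eq:G2}, note that $\|G_j^{-1/2}y\|$ is the supremum of $\langle u,y\rangle$ over $u^\top G_ju\le1$, and that every such $u$ is admissible at $s$.

Give the points of $\Pi$ independent $\mathrm N(0,\mathbf I)$ jumps. Conditionally on $\Pi$, their contribution to $(Y_t^j)_{j\le d,\,t\le N}$ is centred Gaussian. Its covariance $\Gamma_\Pi$ satisfies
\begin{equation}\label{eq:cov}
\Gamma_\Pi\succeq\sigma^2\,\mathrm{diag}(G_1,\dots,G_d),
\end{equation}
where $\sigma^2>0$ is the least eigenvalue of the Gram matrix of $w_1,\dots,w_d$.

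\subsection{Indistinguishable alternatives}

Below, $\eps$ is small, and $h\to0$ denotes the scale of a perturbation.

\begin{proof}[Proof of Theorem \ref{th:low}(i)]
\emph{Step 1: The alternatives.} Let $p_0$ be the density of $\pi_0$. Choose a closed square $\mathcal S\subset\Theta\setminus\{\theta_1=0\}$ on which $p_0\ge m_0>0$. Let $\nn$ have density $(1-\eta)\varrho\min(p_0,1/\eta)$ on a compact set containing $\mathcal S$. Take $\eta\le1/2$ small enough, and the set large enough, that $\int\lambda_J^{-1}d\nn>\beta_0-\eps$ for every pair. By Lemma \ref{lem:M}, for large $\Delta$, the variable
\[
M(s)=\max_J\ \min_{j\in J}M_j(s)
\]
has a moment of order $b=\beta_0-3\eps$ that is bounded in $s$.

Take $g$ as in \eqref{eq:g}, with $r\ge\max(1,b)$ and $\psi$ supported in the open unit square, scaled so that $|g|\le\eta m_0$. Place $m\asymp h^{-2}$ disjoint squares of side $h$ in $\mathcal S$, with lower left corners $x_i$. Put
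\[
g_i(\theta)=g((\theta-x_i)/h),\qquad p_\omega=p_0+\sum_{i=1}^m\omega_ig_i,\qquad\omega\in\{-1,1\}^m .
\]
On $\mathcal S$, each $\lambda_J$ coincides with a single $\lambda_j$. So, by \eqref{eq:ghost}, each $p_\omega$ is the density of a probability measure $\pi_\omega$ with index $\beta_0$. Moreover, $\pi_0/2\le\pi_\omega\le2\pi_0$ and $\varrho\pi_\omega\ge\nn$. Let $\PP_\omega$ be the law of the sample. We claim that
\begin{equation}\label{eq:tv}
\mathrm{TV}(\PP_\omega,\PP_{\omega'})\le CNh^{2+b}\quad\text{if $\omega$ and $\omega'$ differ only in coordinate $i$.}
\end{equation}

\emph{Step 2: Changing one mark.} Add to the shocks of $\Pi$ one shock at time $s\le N\Delta$ with jump $U$. Draw its mark from the normalised positive part of $g_i$, or from the normalised negative part. Both parts have the same mass, of order $h^2$. We bound the distance between the two resulting laws of the sample, conditionally on $\Pi$ and $U$.

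By \eqref{eq:cov}, the background is in law the sum of independent $\mathrm N(0,\sigma^2G_j)$ noises in the modes and a further independent vector. Removing that vector can only increase the distance. After whitening, mode $j$ is then a Gaussian vector with identity covariance and mean
\[
\mu_j=\sigma^{-1}(w_j^\top U)\,G_j^{-1/2}\varphi_j(s,\theta),
\]
which depends on $\theta$ only through $\lambda_j$. Write $s^\pm=\max(\pm s,0)$. By \eqref{eq:G2} at $s^+$, the derivatives of $\mu_j$ of orders $1$ to $r$ on $\mathcal S$ have norm at most $C\|U\|M_j(s^+)e^{-\lambda_-s^-/2}$.

Let $j_0$ maximise $M_j(s^+)$. Factor the Gaussian density as $f_0f_1$, where $f_0$ belongs to the modes with eigenvalue $a_{j_0}$. Then $\partial_{j_0}f_0=0$. All remaining modes have $M_j(s^+)\le M(s^+)$. Put $\Xi=\|U\|M(s^+)e^{-\lambda_-s^-/2}$. The derivative of a standard Gaussian density in directions $v_1,\dots,v_l$ has $L^1$-norm at most $C_l\prod_n\|v_n\|$, in any dimension. The chain rule therefore gives
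\[
\|\partial_{j_0}^rf_1\|_{L^1}\le C(\Xi+\Xi^r).
\]
By \eqref{eq:g}, $g_i=h^r\partial_{j_0}^r\tilde g_i$, where $\tilde g_i$ is supported in the $i$th square and bounded uniformly in $h$. Integrating by parts,
\[
\int g_if_0f_1\,d\theta=(-h)^r\int\tilde g_i\,f_0\,\partial_{j_0}^rf_1\,d\theta .
\]
The conditional distance is thus at most $\min(1,Ch^r(\Xi+\Xi^r))$. By the choice of $r$, its expectation is at most
\begin{equation}\label{eq:single}
Ch^b\,\E\big(\Xi^{\min(1,b)}+\Xi^b\big)\le Ch^be^{-s^-/C}.
\end{equation}

\emph{Step 3: Changing all marks.} The two models in \eqref{eq:tv} share the shocks of intensity $\varrho\min(p_\omega,p_{\omega'})$, which we may take to include $\Pi$. The other shocks arrive at the same rate, at most $Ch^2$, in both models. Their marks have the two laws of Step 2.

Condition on their times, and change the laws of their marks one at a time, going backwards from $N\Delta$. Adding independent shocks cannot increase total variation, so each change costs at most \eqref{eq:single}. The series \eqref{eq:shot} converges absolutely in both models, so the intermediate laws converge weakly to $\PP_{\omega'}$. Total variation is lower semicontinuous under weak convergence. Integrating \eqref{eq:single} against $Ch^2ds$ over $(-\infty,N\Delta]$ now proves \eqref{eq:tv}.

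\emph{Step 4: Assouad's argument,} see \citet[Chapter 2]{Tsy}. Take $h=N^{-1/(2+b-\eps)}$, so that the bound \eqref{eq:tv} tends to zero. Given an estimator $\tilde\pi$, let $\tilde\omega_i\in\{-1,1\}$ be the sign of $\int g_i\,d(\tilde\pi-\pi_0)$. If $\tilde\omega_i\ne\omega_i$, then $|\int g_i\,d(\tilde\pi-\pi_\omega)|\ge h^2\int g^2$. Every function $\sum_i\pm hg_i$ is $C$-Lipschitz. Hence
\[
W_1(\tilde\pi,\pi_\omega)\ge C^{-1}h^3\,\#\{i:\tilde\omega_i\ne\omega_i\}.
\]
Let $\omega$ be uniformly distributed. By \eqref{eq:tv}, each sign is wrong with probability at least $1/2-o(1)$. So at least a quarter of the signs are wrong with probability at least $1/3-o(1)$. On that event, $W_1(\tilde\pi,\pi_\omega)\ge h/C$. Since $h=N^{-1/(2+\beta_0-4\eps)}$ and $\eps$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}(ii)]
Let $c_0$ be the value of $c$ under $\pi_0$, and let $j_0$ maximise $1+c_0a_j$. Let $\pi_h$ be the image of $\pi_0$ under
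\[
\theta\mapsto\theta'=\theta+h\theta_2\,(1,-a_{j_0}).
\]
Its ratio is $c_h=(c_0+h)/(1-ha_{j_0})$, so $|c_h-c_0|\asymp h$. Moreover, $\lambda_j(\theta')=\lambda_j(\theta)+h(a_j-a_{j_0})\theta_2$. The modes with eigenvalue $a_{j_0}$ are therefore unchanged.

Every other mode satisfies $\varrho\int\lambda_j^{-1}d\pi_0=\beta_{\{j,j_0\}}\ge\beta_0$. By truncating the density of $\theta_2$, choose $\nn\le\varrho\pi_0$ with $\int\lambda_j^{-1}d\nn>\beta_0-\eps$ for these modes. By Lemma \ref{lem:M} with $j'=j$, the corresponding $M_j(t\Delta)$ have bounded moments of every order below $\beta_0-2\eps$. For small $h$ and $\tau\le t\Delta$, we also have
\[
|\varphi_j(\tau,\theta')_t-\varphi_j(\tau,\theta)_t|\le Ch\,e^{-\lambda_j(\theta)(t\Delta-\tau)/4}.
\]

Couple the two models through the map above, and condition on all times and marks and on $\Pi$. The samples are $\mathbf H\zeta$ and $\mathbf H'\zeta$, where $\zeta$ is a standard Gaussian sequence and $\mathbf H,\mathbf H'$ are Hilbert--Schmidt operators. Put $\Gamma=\mathbf H\mathbf H^\top\succeq\Gamma_\Pi$ and $\Gamma'=\mathbf H'\mathbf H'^\top$. By \eqref{eq:cov} and \eqref{eq:G1},
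\[
D^2:=\|\Gamma^{-1/2}(\mathbf H'-\mathbf H)\|_{\mathrm{HS}}^2\le Ch^2\sum_{j:\,a_j\ne a_{j_0}}\sum_{t=1}^NM_j(t\Delta)^2V_{j,t},
\]
where $V_{j,t}=\sum_{\tau_i\le t\Delta}e^{-\lambda_j(\theta^{(i)})(t\Delta-\tau_i)/2}$. By Campbell's formula, $V_{j,t}$ has moments of all orders. With $b=\min(2,\beta_0-3\eps)$, subadditivity of $x\mapsto x^{b/2}$ and H\"older's inequality give $\E\min(1,D^2)\le CNh^b$.

The operator $\Gamma^{-1/2}\mathbf H$ has norm one, so $\|\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-\mathbf I\|_{\mathrm{HS}}\le2D+D^2$. The formula for the Gaussian Kullback--Leibler divergence and Pinsker's inequality bound the conditional total variation distance by $C\min(1,D)$. For $h=N^{-1/b-\eps}$, the distance between the two laws of the sample therefore tends to zero. Under at least one of them, any estimator errs by at least $|c_h-c_0|/2$ with probability at least $1/2-o(1)$. Since $h=o(N^{-1/2})$ and $\eps$ is arbitrary, the result follows.
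\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}(iii)]
We follow the proof of (i) with $r>d^2$. Perturb $p_0$ by small multiples of $\pm P_*g_i$, where $P_*$ is the polynomial from the proof of Proposition \ref{prop:id}. It is bounded above and away from zero on $\mathcal S$. By \eqref{eq:mom} and \eqref{eq:ghost}, the Gaussian part of $X$ has the same law under all alternatives.

The spectral density of the sampled Gaussian part is a $\pi_0$-mixture of spectral densities of first order vector autoregressions. For $\theta\in\mathcal S$, these are uniformly positive definite. Its covariance matrix over $N$ observations is therefore at least $C^{-1}\mathbf I$, for any fixed $\Delta$.

Use this noise in Step 2 in place of $\Pi$, with $f_0=1$ and $\Xi=\|U\|e^{-s^-/C}$. Since $r>\deg P_*$, every nonzero term of $\partial_1^r(P_*f_1)$ differentiates $f_1$ at least once. So the conditional distance is again at most $Ch^r(\Xi+\Xi^r)$. Now $\Xi$ has moments of all orders, and Step 3 gives \eqref{eq:tv} with $b=r$. Step 4, with $h=N^{-1/(1+r)}$, gives a lower bound of order $N^{-1/(1+r)}$. Since $r$ is arbitrary, the proof is complete.
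\end{proof}

\end{document}
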